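\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathbf{A}}

\begin{document}
\title{\textbf{Identification and Estimation of the Local Conditional Tail Average Treatment Effect without Monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local conditional tail average treatment effect (LCTATE) compares the lower-tail means of the two potential outcomes of compliers. It has been estimated from a linear quantile model, assuming that there are no defiers and that the instrument has no direct effect. We show that neither assumption is needed if the types with which compliers are mixed also have linear quantiles, with coefficient curves separated from those of compliers. One bounded continuous covariate suffices, and the type shares may be arbitrary measurable functions of the covariates. The result follows from a uniqueness theorem for signed mixtures of any number of light-tailed linear quantile regressions. For constant shares we find the exact moment requirement: $J$ components are identified under a finite moment of order $2J-2$, and no lower order suffices. For bounded outcomes we construct an estimator that is root-$n$ consistent and asymptotically Gaussian over all quantile levels, with no smoothness condition on the shares.
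\end{abstract}

\section{Introduction}

A policy can raise the average outcome and still worsen the lower part of the outcome distribution. The conditional tail average treatment effect (CTATE) is designed to detect this. At level $\tau$ it is the average of the quantile treatment effects over $(0,\tau)$, and it is nonnegative at all levels exactly when the treated outcome second order stochastically dominates the untreated one. \citet{CY} study this parameter under noncompliance. They specify linear conditional quantiles for compliers, as in \citet{AAI}, and estimate the local CTATE (LCTATE) by minimizing a loss of \citet{FZ} with the weights of \citet{Ab}.

These weights isolate compliers under two assumptions of \citet{IA}. Monotonicity requires that nobody does the opposite of what is offered. The exclusion restriction requires that the offer has no direct effect. Randomizing the offer guarantees neither. With defiers, the data reveal only a weighted difference of the complier and defier distributions, and the weights are unknown. With a direct effect, always-takers and never-takers can no longer be differenced out.

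In this paper we show that the linear quantile specification, imposed at all levels and on the types with which compliers are mixed, can replace both assumptions. A linear quantile model is a probability measure on a curve in the space of coefficients. Two types can have the same range of outcomes while their curves lie apart, and we prove that variation in a covariate over any interval is enough to recover the curves.

We obtain three results. First, a signed mixture of linear quantile regressions with separated curves and light tails determines its components and its weights, even when the weights are arbitrary functions of the covariates. The only exceptions have locally polynomial distribution functions. This identifies the LCTATE and the share of defiers. Second, with constant weights, light tails can be replaced by a finite moment of order $2J-2$, where $J$ is the number of components, and this order is exact. For the LCTATE the boundary is finite variance; just beyond it, two populations can generate the same data and have effects of opposite sign. Third, for bounded outcomes and disjoint curves the problem is well posed. The LCTATE can be estimated at the parametric rate, although the shares are unrestricted.

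Several earlier approaches relax monotonicity or exclusion. \citet{IR} and \citet{ZRM} use parametric mixtures. \citet{dC} identifies an effect for a subgroup of compliers when another subgroup offsets the defiers. \citet{DHM} recover the effects for compliers and for defiers when only one of the two types occurs at each outcome value. Our separation condition is analogous, but it concerns coefficients, so the outcome distributions may overlap completely. \citet{JD} use auxiliary covariates, and require the shares to be identified beforehand. \citet{TLLW} derive bounds under a restriction weaker than monotonicity. To our knowledge, point identification and root-$n$ estimation have not been established with nonparametric, overlapping type distributions and unrestricted shares.

The closest work on mixtures of regressions assumes that each error is independent of a covariate. \citet{HY} and \citet{MWXY} treat linear regressions with constant weights. \citet{KL} allow nonlinear regression functions and, for two components, unrestricted weights; their estimator converges at a nonparametric rate. Our components are linear, but their scale and shape may change with the covariates, so neither model contains the other. With constant positive weights, our mixture is a linear random coefficients model. Bounded regressors identify that model under moment determinacy \citep{CFR,Ma,GG}, which covers our light-tailed, constant-share case. That argument does not apply to varying shares, since the coefficients then depend on the regressors, or to outcomes with finitely many moments.

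Section 2 sets out the model, the identification results and the estimator. Section 3 gives the limit theory. Section 4 presents examples that show the role of the conditions, and Section 5 concludes. The theorems are proved in the appendix.

\section{Methodology}

\subsection{The LCTATE under general noncompliance}

Let $Z\in\{0,1\}$ be the offer, $D_z\in\{0,1\}$ the potential treatment and $Y_{zd}$ the potential outcome. We observe $Z$, $D=D_Z$, $Y=Y_{ZD}$ and covariates $X$. The type $T$ is $c$ (complier), $de$ (defier), $a$ (always-taker) or $ne$ (never-taker) according as $(D_0,D_1)$ is $(0,1)$, $(1,0)$, $(1,1)$ or $(0,0)$. Put $p_t(x)=P(T=t|X=x)$ and $\pi(x)=P(Z=1|X=x)$. Let $F_{t,d}(\cdot|x)$ and $Q_{t,d}(\cdot|x)$ be the distribution and quantile functions of $Y_{dd}$ given $T=t$ and $X=x$. The parameter of interest is
\[
LCTATE(\tau,x)=\frac1\tau\int_0^\tau\left[Q_{c,1}(u|x)-Q_{c,0}(u|x)\right]du,\qquad 0<\tau\le1 .
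\]
Under the exclusion restriction $Y_{0d}=Y_{1d}$, this is the parameter of \citet{CY}. Otherwise it is the effect on compliers of being offered the treatment and taking it.

\begin{assumption}\label{as1}\leavevmode
\begin{enumerate}
\item $(Y_{00},Y_{01},Y_{10},Y_{11},D_0,D_1)\perp Z\,|\,X$, and $0<\pi(X)<1$ almost surely.
\item $p_c(X)>0$ almost surely.
\item $X=(1,X_2,\ldots,X_p)^\top$ with $p\ge2$. Its support $\X\subset\{1\}\times\R^{p-1}$ is compact and convex, and $(X_2,\ldots,X_p)$ has a Lebesgue density that is bounded and positive on this support.
\end{enumerate}
\end{assumption}

Monotonicity is not assumed, and the first stage $p_c-p_{de}$ may be zero. Discrete covariates can be handled by conditioning on them. The words ``interior'' and ``almost every $x$'' always refer to $\X$ as a subset of the hyperplane $\{1\}\times\R^{p-1}$.

We consider two cases. In \emph{Case I} the exclusion restriction holds, and we use the weights of \citet{Ab},
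\[
\xi_1=\frac{D(Z-\pi(X))}{\pi(X)(1-\pi(X))},\qquad \xi_0=\frac{(1-D)(\pi(X)-Z)}{\pi(X)(1-\pi(X))}.
\]
Always-takers and never-takers cancel, which leaves
\begin{equation}\label{caseI}
E[\xi_d1\{Y\le y\}|X=x]=p_c(x)F_{c,d}(y|x)-p_{de}(x)F_{de,d}(y|x).
\end{equation}
In \emph{Case II} the exclusion restriction is dropped. With $\xi_1=DZ/\pi(X)$ and $\xi_0=(1-D)(1-Z)/(1-\pi(X))$,
\begin{equation}\label{caseII}
\begin{aligned}
E[\xi_11\{Y\le y\}|X=x]&=p_c(x)F_{c,1}(y|x)+p_a(x)F_{a,1}(y|x),\\
E[\xi_01\{Y\le y\}|X=x]&=p_c(x)F_{c,0}(y|x)+p_{ne}(x)F_{ne,0}(y|x).
\end{aligned}
\end{equation}
In both cases we must separate the terms of a mixture whose weights are unknown functions of $x$.

\subsection{Coefficient curves}

A \emph{coefficient curve} is a map $\beta:(0,1)\to\R^p$ such that $x^\top\beta(u)$ is nondecreasing in $u$ for every $x\in\X$. With $U$ uniform on $(0,1)$, let $\mu_\beta$ be the law of $\beta(U)$ and $F_\beta(\cdot|x)$ the distribution function of $x^\top\beta(U)$. The \emph{trace} $\Gamma_\beta$ is the closure of the range of $\beta$. We call a curve
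\begin{itemize}
\item \emph{regular} if it is continuous and every $x^\top\beta$ is strictly increasing;
\item \emph{analytic} if it is real analytic and every $x^\top\beta$ has a positive derivative and range $\R$;
\item \emph{light tailed} if $\int_0^1\exp(\lambda\|\beta(u)\|)du<\infty$ for some $\lambda>0$;
\item \emph{nowhere polynomial} if there is no nonempty open interval $I\subset(0,1)$ such that, for almost every $x$, $F_\beta(\cdot|x)$ is a polynomial on $x^\top\beta(I)$.
\end{itemize}
A \emph{disjoint family} consists of finitely many regular curves with pairwise disjoint traces. An \emph{analytic family} consists of finitely many analytic curves with pairwise distinct traces, which may cross.

\begin{assumption}\label{as2}
For $d=0,1$, consider the types of positive probability that appear in the equation for $\xi_d$ in (\ref{caseI}) or (\ref{caseII}).
\begin{enumerate}
\item Each of them has $F_{t,d}=F_{\beta_{t,d}}$ for a coefficient curve $\beta_{t,d}$.
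\item These curves form a disjoint family or, in a second version of the assumption, an analytic family.
\item The curves are light tailed. In the first version they are also nowhere polynomial.
\item In Case II, no two types of positive probability among $c$, $a$ and $ne$ have shares that agree almost everywhere.
\end{enumerate}
\end{assumption}

Assumption 2.1 states that $Q_{t,d}(u|x)=x^\top\beta_{t,d}(u)$. For compliers it includes the specification of \citet{CY}, taken at all levels, in which $\beta_{c,1}$ and $\beta_{c,0}$ differ only in the intercept. The outcomes of always-takers and never-takers are unrestricted in Case I, and those of defiers are unrestricted in Case II. Assumption 2.2 requires the covariates to act differently on the types that are mixed. Assumption 2.4 serves only to decide which component belongs to compliers.

\subsection{Identification}

The first theorem allows any number of components and weights of either sign.

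\begin{theorem}\label{th1}
Let $(\beta_j)_{j\le J}$ and $(\tilde\beta_k)_{k\le K}$ be two disjoint families, or two analytic families, of light-tailed curves.
\begin{enumerate}
\item[(a)] For almost every $x$, the functions $F_{\beta_1}(\cdot|x),\ldots,F_{\beta_J}(\cdot|x)$ are linearly independent.
\item[(b)] In the disjoint case, let the curves $\beta_j$ be nowhere polynomial. Suppose that
\begin{equation}\label{equal}
\sum_{j=1}^Jw_j(x)F_{\beta_j}(\cdot|x)=\sum_{k=1}^K\tilde w_k(x)F_{\tilde\beta_k}(\cdot|x)\quad\text{for almost every }x,
\end{equation}
where the weights are measurable real functions, none of which vanishes almost everywhere. Then $J=K$ and, after relabeling, $\beta_j=\tilde\beta_j$ and $w_j=\tilde w_j$ almost everywhere.
\end{enumerate}
\end{theorem}

The proof has two steps. The moments of each component are polynomials in $x$, so a relation with arbitrary weights implies a relation with polynomial weights. After a Fourier transform, polynomial weights become differential operators acting on the measures $\mu_\beta$. Such operators do not enlarge supports, so one component can cancel another only where their traces meet.

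With constant weights, much heavier tails are allowed.

\begin{theorem}\label{th2}\leavevmode
\begin{enumerate}
\item[(a)] Let $\beta_1,\ldots,\beta_N$, $N\ge2$, be any coefficient curves such that, at some interior point $x_0$,
\begin{equation}\label{tail}
\lim_{L\to\infty}L^{N-2}F_{\beta_j}(-L|x_0)=0,\qquad j=1,\ldots,N.
\end{equation}
If constants $w_j$ satisfy $\sum_jw_jF_{\beta_j}(\cdot|x)=0$ for almost every $x$, then $\sum_jw_j\mu_{\beta_j}=0$. In particular, for constant weights, Theorem \ref{th1}(b) holds when the light-tail and nowhere polynomial conditions are replaced by (\ref{tail}) with $N=J+K$.
\item[(b)] Let $J\ge2$ and $\X=\{1\}\times[-1/(2J),1/(2J)]$. There are $2J$ analytic curves with disjoint traces, and with $L^{2J-2}P(|x^\top\beta_j(U)|>L)$ bounded in $L>0$, such that a mixture of $J$ of them with constant positive weights equals a mixture of the other $J$ at every $x$.
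\end{enumerate}
\end{theorem}

Thus a lower tail of order $o(L^{-(2J-2)})$ identifies $J$ components, and order $O(L^{-(2J-2)})$ does not. Outcomes that are bounded below satisfy (\ref{tail}) automatically.

Part (a) recovers successive conditional moments of the slope from derivatives in $x$. The first of these identities is that of \citet{HM}, and the reconstruction of finitely many branches from finitely many moments is familiar from kinetic theory \citep{BC}. The identity behind part (b) is an instance of Abel's theorem on algebraic curves \citep[see][]{Gr}.

Applying these theorems to (\ref{caseI}) and (\ref{caseII}) gives the causal result.

\begin{theorem}\label{th3}
Fix Case I or Case II and one version of Assumption 2.2.
\begin{enumerate}
\item[(a)] Among populations that satisfy Assumptions \ref{as1} and \ref{as2}, the distribution of $(Y,D,Z,X)$ determines $\beta_{c,1}$, $\beta_{c,0}$ and all four share functions. Hence it determines $LCTATE(\tau,x)$ for all $\tau$ and $x$.
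\item[(b)] Among populations with constant shares, the same is true when Assumption 2.3 is replaced by $EY^2<\infty$. It can fail when Assumption 2.3 is replaced by $E|Y|^q<\infty$ for all $q<2$.
\end{enumerate}
\end{theorem}

\subsection{An estimator that eliminates the shares}

Each equation in (\ref{caseI}) and (\ref{caseII}) has the form
\begin{equation}\label{model}
F_0(y|x):=E[\xi1\{Y\le y\}|X=x]=\sum_{j=1}^{J_0}w_j(x)F_{\beta_{0j}}(y|x).
\end{equation}
We estimate $\beta_0=(\beta_{0j})_{j\le J_0}$ in this general model. The choice $\xi=1$ gives an ordinary mixture of quantile regressions.

Fix $M$. Let $\Theta_J(M)$ be the set of $\beta=(\beta_1,\ldots,\beta_J)$, with $\beta_j:[0,1]\to\R^p$ differentiable, such that for all $x\in\X$, $u,v\in[0,1]$ and $j\ne k$,
\begin{gather*}
|x^\top\beta_j(u)|\le M,\qquad M^{-1}\le x^\top\beta_j'(u)\le M,\\
\|\beta_j'(u)-\beta_j'(v)\|\le M|u-v|,\qquad\|\beta_j(u)-\beta_k(v)\|\ge M^{-1}.
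\end{gather*}
This set is compact in the supremum norm.

The weights enter (\ref{model}) linearly, so they can be projected out at each $x$, as in the functional differencing of \citet{Bo}. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[-M,M]$. Let $G_\beta(x)$ be the Gram matrix of the functions $F_{\beta_j}(\cdot|x)$, and $\Delta_\beta(x)$ its determinant. For a function $g$ on $[-M,M]$, define
\begin{align*}
\kappa_{\beta,x}g&=\operatorname{adj}(G_\beta(x))\,\big(\langle F_{\beta_k}(\cdot|x),g\rangle\big)_{k\le J}\in\R^J,\\
R_{\beta,x}g&=\Delta_\beta(x)g-\sum_{j=1}^J(\kappa_{\beta,x}g)_jF_{\beta_j}(\cdot|x),
\end{align*}
where $\operatorname{adj}$ denotes the adjugate. Then $R_{\beta,x}F_{\beta_j}(\cdot|x)=0$. If $\Delta_\beta(x)>0$, the function $R_{\beta,x}g/\Delta_\beta(x)$ is the least squares residual of $g$ on the components. Consequently
\[
r_\beta(y):=\xi\,\big(R_{\beta,X}1\{Y\le\cdot\}\big)(y)
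\]
has conditional mean zero at $\beta_0$, whatever the weights are.

Let $\mathcal B$ be a compact box in $\{1\}\times\R^{p-1}$ whose interior contains $\X$. The moment function has two blocks,
\[
\psi_\beta=\Big(\ u\mapsto\big(X\,r_\beta(X^\top\beta_j(u))\big)_{j\le J}\ ,\quad (y,s)\mapsto1\{X\le s\}\,r_\beta(y)\ \Big),
\]
and takes values in the Hilbert space $\mathbb H=L^2([0,1];\R^{pJ})\times L^2([-M,M]\times\mathcal B)$. The second block ensures identification. The first evaluates the residual along the fitted quantile hyperplanes, as the quantile regression score does, and it is what makes the problem well posed.

Let $\Psi(\beta)=E\psi_\beta$ and let $\Psi_n(\beta)$ be the sample mean. Given an upper bound $\bar J\ge J_0$, let $\hat J$ be the smallest $J\le\bar J$ for which $\min_{\Theta_J(M)}\|\Psi_n\|\le n^{-1/3}$, and put $\hat J=1$ if there is none. The estimator $\hat\beta$ minimizes $\|\Psi_n\|$ over $\Theta_{\hat J}(M)$, up to an error $o_p(n^{-1/2})$.

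For the LCTATE, we apply this procedure to $\xi_1$ and to $\xi_0$ with $\bar J=2$. To label the components, we compute
\[
\hat S_j(s)=\frac1n\sum_{i=1}^n1\{X_i\le s\}\frac{\xi_i\,(\kappa_{\hat\beta,X_i}1\{Y_i\le\cdot\})_j}{\max\{\Delta_{\hat\beta}(X_i),n^{-1/8}\}},
\]
where $\xi_i$ is the value of $\xi$ for observation $i$. This estimates $S_j(s)=E[1\{X\le s\}w_j(X)]$. In Case I, $\hat\beta_{c,d}$ is the component of the fit for $\xi_d$ with the largest $\int_{\mathcal B}\hat S_j$. In Case II, $\hat\beta_{c,1}$ and $\hat\beta_{c,0}$ are the components, one from each fit, whose functions $\hat S_j$ are closest in $L^2(\mathcal B)$. Finally,
\[
\widehat{LCTATE}(\tau,x)=\frac1\tau\int_0^\tau x^\top\big[\hat\beta_{c,1}(u)-\hat\beta_{c,0}(u)\big]du .
\]

\section{Asymptotic Result}

We first state the limit theory for model (\ref{model}).

\begin{assumption}\label{as3}\leavevmode
\begin{enumerate}
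\item The observations of $(\xi,Y,X)$ are i.i.d., $\xi$ is bounded, and Assumption 1.3 holds.
\item Equation (\ref{model}) holds. Each $w_j$ is bounded and measurable, does not change sign, and does not vanish almost everywhere.
\item $\beta_0\in\Theta_{J_0}(M_0)$ for some $M_0<M$, and its curves are nowhere polynomial.
\end{enumerate}
\end{assumption}

Assumption 3.2 imposes no smoothness on the weights, and it allows defiers to occur in only part of the covariate space. Under Assumption 3.3, each modeled type has a bounded outcome whose density is bounded away from zero on its support. The other types may have unbounded or discrete outcomes.

Write $F_{0j}=F_{\beta_{0j}}$. Let $f_{0j}$ be its density, set to zero outside the interior of the support. For $h=(h_1,\ldots,h_{J_0})$ in $\mathbb L:=L^2([0,1];\R^{pJ_0})$, put
\[
g_{h,j}(y,x)=f_{0j}(y|x)\,x^\top h_j(F_{0j}(y|x)),\qquad g_h(y,x)=\sum_jw_j(x)g_{h,j}(y,x),
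\]
and $\dot\rho_h(\cdot,x)=R_{\beta_0,x}\,g_h(\cdot,x)$. The derivative of $\Psi$ at $\beta_0$ is the operator $\A:\mathbb L\to\mathbb H$ given by
\[
\A h=\Big(\ \big(E[X\dot\rho_h(X^\top\beta_{0j}(u),X)]\big)_{j\le J_0}\ ,\quad E[1\{X\le s\}\dot\rho_h(y,X)]\ \Big).
\]

\begin{theorem}\label{th4}
Under Assumption \ref{as3}, $P(\hat J=J_0)\to1$ and $\A^*\A$ has a bounded inverse. After relabeling,
\[
\sqrt n(\hat\beta-\beta_0)=-(\A^*\A)^{-1}\A^*\sqrt n\,\Psi_n(\beta_0)+o_p(1)\quad\text{in }\mathbb L,
\]
and this converges weakly to a centered Gaussian element of $\mathbb L$. The nonparametric bootstrap, with $\hat J$ held fixed and components matched to those of $\hat\beta$, consistently estimates the limit law.
\end{theorem}

The reason for the parametric rate is as follows. Along the $u$th quantile hyperplane of component $j$, the rank of that component is constant, while the rank of every other component varies with $X$. Averaging over $X$ therefore preserves an error in $\beta_j(u)$ and smooths the errors in the other curves. As a result, the first block of $\A$ is an invertible operator plus a compact one.

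\begin{theorem}\label{th5}
Suppose that the data are i.i.d., that Assumptions \ref{as1} and \ref{as2} hold, and that $\pi$ is known and bounded away from $0$ and $1$. Suppose also that Assumption 3.3 holds for $\xi_1$ and $\xi_0$. Then
\[
\sqrt{n\tau}\,\big(\widehat{LCTATE}(\tau,x)-LCTATE(\tau,x)\big)
\]
converges weakly in $\ell^\infty((0,1]\times\X)$ to a tight centered Gaussian process, and the bootstrap consistently estimates its law. In Case I, with probability tending to one, $\hat J=2$ if defiers are present and $\hat J=1$ if they are not.
\end{theorem}

When the limit is not identically zero, this gives simultaneous confidence bands of width proportional to $(n\tau)^{-1/2}$. The bands cover all levels $\tau\in(0,1]$, as a hypothesis of second order stochastic dominance requires.

\section{Examples}

In this section $x=(1,x_2)^\top$.

\paragraph{Heteroscedastic types.} Suppose that type $t$ has outcome $x^\top b_t+(x^\top\gamma_t)\varepsilon_t$, where $x^\top\gamma_t>0$ and $\varepsilon_t$ is independent of $X$. Its trace lies on the line $b_t+\R\gamma_t$. If the errors have positive analytic densities and an exponential moment, Theorem \ref{th1} applies as soon as the lines are distinct. Nothing else about the error laws or the shares needs to be known.

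\paragraph{A sign reversal at infinite variance.} Let $|x_2|\le1/4$. Let $\eta$ have density $(1+\eta^2)^{-3/2}/2$, and write $\eta(u)$ for its quantile function. Its absolute moments are finite exactly for orders below two. Let $F^{[k]}$ be the conditional law of $\eta+kx_2\sqrt{1+\eta^2}$. Identity (\ref{abel}) in the appendix, with $N=4$, reads
\begin{equation}\label{four}
3F^{[1]}+F^{[-3]}=3F^{[-1]}+F^{[3]}.
\end{equation}
Consider two populations, indexed by $\sigma=\pm1$, with a randomized offer.

In Case I, let compliers, always-takers and defiers have shares $3/7$, $3/7$ and $1/7$, and treated outcome laws $F^{[\sigma]}$, $F^{[-\sigma]}$ and $F^{[3\sigma]}$. Let the untreated laws of compliers and defiers be $F^{[0]}$ and $F^{[2]}$. The outcome subdistribution of the treated is $3(F^{[\sigma]}+F^{[-\sigma]})/7$ when $Z=1$, and $(3F^{[-\sigma]}+F^{[3\sigma]})/7$ when $Z=0$. By (\ref{four}), the distribution of the data does not depend on $\sigma$.

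In Case II, let compliers and always-takers have shares $3/4$ and $1/4$. Give their $Y_{11}$ the laws $F^{[\sigma]}$ and $F^{[-3\sigma]}$, and give all other potential outcomes the law $F^{[0]}$. Again the distribution of the data does not depend on $\sigma$. In both cases, however,
\[
LCTATE(\tau,x)=\frac{\sigma x_2}{\tau}\int_0^\tau\sqrt{1+\eta(u)^2}\,du .
\]

\paragraph{Polynomial components.} Let $\mathrm U[l,m]$ be the uniform law on $[l,m]$. For $|x_2|\le1$,
\begin{multline*}
(3+x_2)\mathrm U[0,3+x_2]+(2-x_2)\mathrm U[1,3-x_2]\\
=(3-x_2)\mathrm U[0,3-x_2]+(2+x_2)\mathrm U[1,3+x_2],
\end{multline*}
because the densities agree. The traces on each side are two disjoint segments. Hence the nowhere polynomial condition cannot be removed from Theorem \ref{th1}(b), although Theorem \ref{th2} does not need it.

\paragraph{A common trace.} Suppose that the types share one outcome equation and differ only in the law of a scalar error, as in the simulation design of \citet{CY}. Their curves then have the same trace. With constant shares, adding the same positive measure on that trace to $p_c\mu_{\beta_{c,d}}$ and $p_{de}\mu_{\beta_{de,d}}$ leaves (\ref{caseI}) unchanged. Some form of Assumption 2.2 is therefore needed.

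\section{Conclusion}

We have shown that linear quantile models with separated coefficient curves can be recovered from a signed mixture with unrestricted weights. This identifies the LCTATE without monotonicity and, in Case II, without the exclusion restriction. With constant shares, finite variance is the exact moment requirement. With bounded outcomes and disjoint curves, the effect can be estimated at the root-$n$ rate over all quantile levels.

The results exchange behavioral assumptions for restrictions on functional form, and they require a continuous covariate. The limit theory is pointwise, so it does not cover sequences in which the defier share or the distance between curves tends to zero. We have not determined the estimation rate for unbounded or crossing curves, or the weakest tail condition for varying shares. We have also not addressed the computation of the estimator, whose criterion need not be convex.

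\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Appendix}

Throughout, $C$ is a generic finite constant, and $F_j,\mu_j,\Gamma_j$ abbreviate $F_{\beta_j},\mu_{\beta_j},\Gamma_{\beta_j}$.

If $x$ is an interior point, the cone generated by $\X$ contains a ball about $x$. Its radius $\epsilon_x>0$ can be chosen locally uniformly in $x$. An increment of a coefficient curve has a nonnegative inner product with every point of this ball. Therefore
\begin{equation}\label{cone}
\epsilon_x\|b-\tilde b\|\le|x^\top(b-\tilde b)|\qquad\text{for all }b,\tilde b\in\Gamma_\beta .
\end{equation}
Thus $b\mapsto x^\top b$ is a bi-Lipschitz map of $\Gamma_\beta$ onto a closed set. If $\beta$ is regular, then $\Gamma_\beta$ is connected and is the support of $\mu_\beta$, and the interval $x^\top\Gamma_\beta$ is the support of $F_\beta(\cdot|x)$.

The lemmas used in Section A.1 are proved in Sections A.2 and A.3. Lemma \ref{L4} uses Theorem \ref{th1}(a); no other lemma uses any of the theorems.

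\subsection{Proofs for the Main Theoretical Results}

\begin{proof}[Proof of Theorem \ref{th1}]
(a) Let $x_0$ lie outside the null set of Lemma \ref{L1}, and suppose that $\sum_j\alpha_jF_j(\cdot|x_0)=0$. The lemma gives polynomials with $P_j(x_0)=\alpha_j$ and $\sum_jP_j(\partial)\mu_j=0$. Apply Lemma \ref{L2}(i) in the disjoint case, or Lemma \ref{L2}(iii) in the analytic case, with $S=\{j\}$. It follows that $P_j$ vanishes on the interior of $\X$, and hence $\alpha_j=0$.

(b) Partition $\X$ into finitely many sets according to which weights are nonzero. It suffices to show that, on each set of positive measure, the curves with nonzero weight are the same on the two sides. Indeed, the union over these sets then shows that the two families coincide, and (a) shows that the weights do too.

Fix such a set and discard the curves with zero weight. If one side is now empty, so is the other, by (a). Otherwise, apply Lemma \ref{L1} at a point of the set. We obtain homogeneous polynomials of a common degree, none of them identically zero, with
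\[
\sum_jP_j(\partial)\mu_j-\sum_k\tilde P_k(\partial)\tilde\mu_k=0 .
\]

\emph{Disjoint families.} Suppose that some point $\beta_j(u)$ lies outside $\bigcup_k\tilde\Gamma_k$. Since traces are closed, $\beta_j(I)$ misses all other traces for some open interval $I\ni u$. By (\ref{cone}) and Lemma \ref{L2}(ii) with $S=\{j\}$, $F_j(\cdot|x)$ is a polynomial on $x^\top\beta_j(I)$ at every interior $x$ with $P_j(x)\ne0$. This contradicts the hypothesis on $\beta_j$. Hence $\Gamma_j\subset\bigcup_k\tilde\Gamma_k$. Being connected, $\Gamma_j$ lies in a single trace $\tilde\Gamma_{k(j)}$.

For each $k$, Lemma \ref{L2}(i) now gives
\[
\tilde P_k(x)\tilde F_k(\cdot|x)=\sum_{j:\,k(j)=k}P_j(x)F_j(\cdot|x).
\]
Take an interior $x$ at which none of the polynomials vanishes. The support of the measure on the left is a nonempty interval. The support on the right is the union of the closed intervals $x^\top\Gamma_j$. These are pairwise disjoint, because $b\mapsto x^\top b$ is injective on $\tilde\Gamma_k$. So the sum has exactly one term. Letting $y\to\infty$ gives $\tilde P_k(x)=P_j(x)$, and then $\tilde F_k(\cdot|x)=F_j(\cdot|x)$. The quantile functions thus agree for almost every $x$, and $\tilde\beta_k=\beta_j$.

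\emph{Analytic families.} Group the curves by their traces. A group has at most one member from each family. By Lemma \ref{L2}(iii), a group with a single member would have a zero polynomial. So every group is a pair with $P_j(x)F_j(\cdot|x)=\tilde P_k(x)\tilde F_k(\cdot|x)$, and $\beta_j=\tilde\beta_k$ as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(a) Let $\mu=\sum_jw_j\mu_j$. Fix $v\in\R^p$ with first coordinate zero, and put $x_r=x_0+rv$. For $|r|$ below some $\delta>0$, (\ref{cone}) holds at $x_r$ with a common constant. This has two consequences. First, $\|b\|\le C(1+|x_r^\top b|)$ on every $\Gamma_j$. Second, for large $L$, the inequality $x_r^\top\beta_j(u)\le-L$ forces $u<1/2$ and $\|\beta_j(u)-\beta_j(1/2)\|\ge L/C$, and hence $x_0^\top\beta_j(u)\le-L/C$ with a larger $C$. So (\ref{tail}) holds at every $x_r$.

Define signed Radon measures $\nu_{k,r}$ on $\R$ by
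\[
\nu_{k,r}(\varphi)=\int(v^\top b)^k\varphi(x_r^\top b)\,\mu(db),\qquad\varphi\in C_c^\infty(\R).
\]
On the traces, the integrand vanishes outside a fixed bounded set. We may therefore differentiate under the integral:
\[
\frac{d}{dr}\nu_{k,r}(\varphi)=\nu_{k+1,r}(\varphi').
\]
By hypothesis and continuity in $x$, $\nu_{0,r}=0$ for all $|r|<\delta$. Suppose that $\nu_{k,r}=0$ for all such $r$, where $k\le N-2$. Then $\nu_{k+1,r}$ has zero derivative, so it is a constant $\omega(r)$ times Lebesgue measure. For large $L$,
\[
|\omega(r)|=L^{-1}\big|\nu_{k+1,r}([-2L,-L])\big|\le CL^{k}\sum_jF_j(-L|x_r).
\]
The right side tends to zero, so $\omega(r)=0$. By induction, $\nu_{k,0}=0$ for $k=0,\ldots,N-1$.

Let $\gamma_j(y)$ be the unique point of $\Gamma_j$ with $x_0^\top\gamma_j(y)=y$, and put $\gamma_j(y)=(y,0,\ldots,0)^\top$ if there is none. Let $\theta_j$ be the density of $w_jF_j(dy|x_0)$ with respect to $\lambda=\sum_jF_j(dy|x_0)$. We have shown that, for $\lambda$-almost every $y$,
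\[
\sum_j\theta_j(y)\,(v^\top\gamma_j(y))^k=0,\qquad k=0,\ldots,N-1,
\]
simultaneously for all rational $v$ with first coordinate zero. The points $\gamma_j(y)$ lie in the hyperplane $x_0^\top b=y$, so some such $v$ gives different values to any two of them that are distinct. There are at most $N$ points, and the Vandermonde determinant yields $\sum_j\theta_j(y)\delta_{\gamma_j(y)}=0$. Integrating with respect to $\lambda$ gives $\mu=0$.

For the last assertion, (\ref{equal}) now implies $\sum_jw_j\mu_j=\sum_k\tilde w_k\tilde\mu_k$. For disjoint families, the traces are the connected components of the support of this measure. For analytic families, distinct traces meet in countable sets (see the proof of Lemma \ref{L2}(iii)), and the measures have no atoms. In either case, restriction to each trace matches the terms in pairs, with $w_j\mu_j=\tilde w_k\tilde\mu_k$. Hence $w_j=\tilde w_k$ and $\beta_j=\tilde\beta_k$.

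(b) Let $N=2J$ and $k_j=2j-N+1$ for $j=0,\ldots,N-1$. Let $\eta(u)$ be the quantile function of the density proportional to $(1+\eta^2)^{-(N-1)/2}$, and put
\[
\beta_j(u)=\Big(\eta(u),\ k_j\sqrt{1+\eta(u)^2}\Big)^\top .
\]
Since $|k_jx_2|<1$, these curves are analytic. Their traces are disjoint, and their tails are of order $L^{-(N-2)}$.

The numbers $k_j$ come in pairs of opposite sign. Hence $W(b_1,b_2)=\prod_j\big(b_2-k_j\sqrt{1+b_1^2}\big)$ is a polynomial of degree $N$, and its real zero set is the union of the traces. Fix $x$ and $y$. The line $b_1+x_2b_2=y$ meets $\Gamma_j$ in exactly one point $(\eta_j,z_j)$. So the polynomial $q(z)=W(y-x_2z,z)$ has exactly the $N$ distinct real roots $z_j$, and has degree $N$. Differentiation gives
\[
q'(z_j)=\Big(1+\frac{x_2k_j\eta_j}{\sqrt{1+\eta_j^2}}\Big)(1+\eta_j^2)^{(N-1)/2}\prod_{i\ne j}(k_j-k_i).
\]
By a change of variables, the reciprocal of the product of the first two factors is the density of $F_j(\cdot|x)$ at $y$, up to a constant that does not depend on $j$. The last factor equals $2^{N-1}(-1)^{N-1-j}j!(N-1-j)!$.

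In the expansion $1/q(z)=\sum_j1/[q'(z_j)(z-z_j)]$, multiply by $z$ and let $z\to\infty$. This gives $\sum_j1/q'(z_j)=0$. Integrating in $y$, we obtain
\begin{equation}\label{abel}
\sum_{j=0}^{N-1}(-1)^j\binom{N-1}{j}F_j(\cdot|x)=0 .
\end{equation}
The even indices and the odd indices each contribute $J$ terms of total weight $2^{N-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(a) The distribution of the data determines $\pi$ and the left sides of (\ref{caseI}) and (\ref{caseII}). By Theorem \ref{th1}(b), it determines for each $d$ the unordered pairs of curves and weight functions. In Case I, the complier pair is the only one with a positive weight. In Case II, Assumption 2.4 implies that there is exactly one way to choose a pair from each equation so that the weights agree, and this choice gives the compliers. Once $p_c$ is known, we have $p_a(x)=P(D=1|Z=1,X=x)-p_c(x)$ and $p_{ne}(x)=P(D=0|Z=0,X=x)-p_c(x)$. The share $p_{de}$ is the remainder.

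(b) Every modeled component satisfies, for almost every $x$,
\[
\min\{\pi(x),1-\pi(x)\}\,p_t\,F_{t,d}(-L|x)\le P(Y\le-L|X=x).
\]
If $EY^2<\infty$, the right side is $o(L^{-2})$ for almost every $x$. So the argument in (a) goes through with Theorem \ref{th2}(a) and $N\le4$. The second example of Section 4 proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\emph{Consistency.} Suppose that $\beta\in\Theta_J(M)$ and $\Psi(\beta)=0$. The sets $\{X\le s\}$ determine signed measures on $\X$. Thus the second block gives $R_{\beta,x}F_0(\cdot|x)=0$ for almost every $x$. By Theorem \ref{th1}(a), $\Delta_\beta>0$ almost everywhere. So $F_0(\cdot|x)$ is a linear combination of the $F_{\beta_j}(\cdot|x)$, with measurable coefficients. Discard the coefficients that vanish almost everywhere; some remain, because $F_0\ne0$ by Theorem \ref{th1}(a). Theorem \ref{th1}(b) shows that the remaining curves are those of $\beta_0$.

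Hence $\Psi$ has no zero when $J<J_0$, and its zeros for $J=J_0$ are the permutations of $\beta_0$. By (\ref{lip}), $\Psi$ is continuous on the compact set $\Theta_J(M)$. Lemma \ref{L5}(i) now gives $P(\hat J=J_0)\to1$ and, after relabeling, $\|\hat h\|_\infty\to_p0$, where $\hat h=\hat\beta-\beta_0$.

\emph{Rate.} By Lemma \ref{L5}(i),
\[
\|\Psi(\hat\beta)\|\le\|\Psi_n(\beta_0)\|+O_p(n^{-1/2})=O_p(n^{-1/2}).
\]
By Lemmas \ref{L3} and \ref{L4}, $\|\Psi(\hat\beta)\|\ge C^{-1}\|\hat h\|_2-C\|\hat h\|_2^{6/5}$. Therefore $\|\hat h\|_2=O_p(n^{-1/2})$. Lemma \ref{L4} also shows that $\A^*\A$ has a bounded inverse.

\emph{Linear representation.} We use a minimum distance argument in the manner of \citet{Po}. Put $\mathbb G_n=\sqrt n\Psi_n(\beta_0)$ and $h_n=-(\A^*\A)^{-1}\A^*\mathbb G_n$. Let $\Pi_L$ be the orthogonal projection of $\mathbb L$ onto the polynomials of degree at most $L$. For fixed $L$, the point $\beta_0+\Pi_Lh_n/\sqrt n$ lies in $\Theta_{J_0}(M)$ with probability tending to one, because $M_0<M$. Compare the criterion at this point and at $\hat\beta$. Lemmas \ref{L3} and \ref{L5}(ii) give
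\[
\|\mathbb G_n+\A\sqrt n\hat h\|\le\|\mathbb G_n+\A\Pi_Lh_n\|+o_p(1).
\]
Both sides are $O_p(1)$, and $\mathbb G_n+\A h_n$ is orthogonal to the range of $\A$. Squaring, we get
\[
\|\A(\sqrt n\hat h-h_n)\|^2\le\|\A(\Pi_Lh_n-h_n)\|^2+o_p(1).
\]
The element $h_n$ is a normalized sum of bounded, centered, i.i.d.\ elements of $\mathbb L$. So $E\|\Pi_Lh_n-h_n\|_2^2$ does not depend on $n$, and it tends to zero as $L\to\infty$. Lemma \ref{L4} then gives $\|\sqrt n\hat h-h_n\|_2\to_p0$. Weak convergence follows from the central limit theorem in Hilbert space.

\emph{Bootstrap.} Lemma \ref{L5} also holds for the bootstrap mean $\Psi_n^\dagger$, under the joint law of the data and the resampling. The second moment used above is at most doubled. So the same steps give the representation of $\sqrt n(\hat\beta^\dagger-\beta_0)$ with $\Psi_n^\dagger(\beta_0)$ in place of $\Psi_n(\beta_0)$. Subtracting,
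\[
\sqrt n(\hat\beta^\dagger-\hat\beta)=-(\A^*\A)^{-1}\A^*\sqrt n\big[\Psi_n^\dagger(\beta_0)-\Psi_n(\beta_0)\big]+o_p(1).
\]
The coordinates of $\psi_{\beta_0}$ form a bounded Donsker class, by the proof of Lemma \ref{L5}. The bootstrap theorem quoted there completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Assumption \ref{as3} holds for $\xi_1$ and $\xi_0$, so Theorem \ref{th4} applies to both fits. This gives the assertion about $\hat J$.

We next check the labels. By (\ref{interp}), $\|\hat\beta-\beta_0\|_\infty=O_p(n^{-2/5})$. By (\ref{lip}), replacing $\hat\beta$ by $\beta_0$ therefore changes $\hat S_j$ by $O_p(n^{-2/5}n^{1/4})$, uniformly in $s$. After this replacement the variance is $O(n^{-3/4})$. Since
\[
E\big[\xi(\kappa_{\beta_0,X}1\{Y\le\cdot\})_j\,\big|\,X\big]=\Delta_{\beta_0}(X)w_j(X),
\]
the bias is at most $C\,P(\Delta_{\beta_0}(X)<n^{-1/8})$, which tends to zero. Hence $\hat S_j\to_pS_j$ in $L^2(\mathcal B)$. In Case I, $\int S_j$ is positive for compliers and negative for defiers. In Case II, the two functions $S_j$ agree only for the complier pair. So the labels are correct with probability tending to one.

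The linear representations of the two fits give joint weak convergence of $\sqrt n(\hat\beta_{c,d}-\beta_{c,d})$, $d=0,1$, and of the bootstrap versions. By the Cauchy--Schwarz inequality, $|\tau^{-1/2}\int_0^\tau x^\top h(u)du|\le\|x\|\,\|h\|_2$. The process in the theorem is thus a bounded linear image of these elements, and the continuous mapping theorem applies.
\end{proof}

\subsection{Polynomial weights and locality}

For a measure or Schwartz distribution $\Lambda$ on $\R^p$, write $\Lambda^x$ for its image under $b\mapsto x^\top b$, and $\hat\Lambda(\zeta)=\Lambda(e^{i\zeta^\top\cdot})$ for its Fourier transform.

\begin{lemma}\label{L1}
Let $\Lambda_1,\ldots,\Lambda_N$ be probability measures with an exponential moment, or real distributions with compact support. There is a null set $\mathcal N\subset\X$ with the following property. If $x_0\notin\mathcal N$ and $\sum_j\alpha_j\Lambda_j^{x_0}=0$, then there are homogeneous polynomials $P_j$ on $\R^p$, of a common degree $m$ and possibly zero, such that
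\[
P_j(x_0)=\alpha_j\qquad\text{and}\qquad\sum_jP_j(\partial)\Lambda_j=0 .
\]
\end{lemma}

\begin{proof}
Let $\mathbf M(x)$ be the matrix with entries $\Lambda_j((x^\top\cdot)^k)$, with rows $k\ge0$ and columns $j\le N$. Its entries are polynomials in $(x_2,\ldots,x_p)$. Let $\ell$ be its largest rank as $x$ varies. Choose a minor of order $\ell$ that is not identically zero, and let $\mathcal N$ be its zero set. Outside $\mathcal N$, the kernel of $\mathbf M(x)$ is the kernel of the $\ell$ chosen rows. Cramer's rule gives $N-\ell$ polynomial vectors that form a basis of this kernel at every $x\notin\mathcal N$.

The vector $\alpha$ lies in the kernel of $\mathbf M(x_0)$. So some constant linear combination $P$ of these polynomial vectors has $P(x_0)=\alpha$. It satisfies $\mathbf M(x)P(x)=0$ outside $\mathcal N$, and hence identically. Homogenize its entries to a common degree $m$ by means of the first coordinate. By homogeneity and continuity,
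\[
\sum_jP_j(\zeta)\,\Lambda_j((\zeta^\top\cdot)^k)=0\qquad\text{for all }\zeta\in\R^p\text{ and }k\ge0 .
\]
For fixed $\zeta$, the function $r\mapsto\sum_jP_j(\zeta)\hat\Lambda_j(r\zeta)$ is analytic in a strip around the real axis, and all its derivatives vanish at zero. It therefore vanishes at $r=1$. Its value there, multiplied by $(-i)^m$, is the Fourier transform of $\sum_jP_j(\partial)\Lambda_j$ at $\zeta$.
\end{proof}

\begin{lemma}\label{L2}
Let $\beta_1,\ldots,\beta_N$ be regular curves, and let $\sum_jP_j(\partial)\mu_j=0$ with $P_j$ homogeneous of degree $m$. For a set $S$ of indices and an interior point $x$, put
\[
\Phi=\sum_{j\in S}P_j(x)F_j(\cdot|x),\qquad \Sigma=\Big(\bigcup_{j\in S}\Gamma_j\Big)\cap\Big(\bigcup_{j\notin S}\Gamma_j\Big).
\]
\begin{enumerate}
\item[(i)] If $\Sigma$ is empty, then $\Phi=0$.
\item[(ii)] $\Phi$ is a polynomial on every open interval that misses $x^\top\Sigma$.
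\item[(iii)] If all the curves are analytic and $S$ consists of all indices with a given trace, then $\Phi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distribution $\Lambda=\sum_{j\in S}P_j(\partial)\mu_j=-\sum_{j\notin S}P_j(\partial)\mu_j$ is supported in $\Sigma$.

(i) Here $\Lambda=0$. Evaluating its Fourier transform at $rx$ gives $\sum_{j\in S}P_j(x)\hat\mu_j(rx)=0$ for all $r\ne0$. Hence $\Phi=0$.

(ii) Let $\varphi$ be smooth, with compact support in the interval. By (\ref{cone}), the support of $b\mapsto\varphi(x^\top b)$ meets $\bigcup_{j\in S}\Gamma_j$ in a compact set. Let $\chi\in C_c^\infty(\R^p)$ equal one near that set. The support of $\chi\,\varphi(x^\top\cdot)$ misses $\Sigma$, so
\[
0=\Lambda\big(\chi\,\varphi(x^\top\cdot)\big)=(-1)^m\int\varphi^{(m)}\,d\Phi .
\]
Thus $\Phi$ is a polynomial of degree at most $m$ on the interval.

(iii) The functions $F_j(\cdot|x)$ and $\gamma_j(y)=\beta_j(F_j(y|x))$ are analytic on $\R$, and $\gamma_j(y)$ is the only point of $\Gamma_j$ with $x^\top b=y$. If $\Gamma_j\ne\Gamma_k$, then $\gamma_j=\gamma_k$ only on a set with no accumulation point. So some open interval misses $x^\top\Sigma$. By (ii) and analyticity, $\Phi$ is a polynomial on $\R$. It tends to zero at $-\infty$, so it vanishes.
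\end{proof}

\subsection{Linearization and stability}

Assumption \ref{as3} is in force in this section. For $\beta,\tilde\beta\in\Theta_J(M)$,
\begin{equation}\label{lip}
|F_{\beta_j}(y|x)-F_{\tilde\beta_j}(\tilde y|x)|\le C\big(|y-\tilde y|+\|\beta-\tilde\beta\|_\infty\big).
\end{equation}
It follows that $\Delta_\beta(x)$, and $\kappa_{\beta,x}$ as an operator on $L^1[-M,M]$, are bounded and Lipschitz in $\beta$, uniformly in $x$. The operator $\A$ is bounded, by Jensen's inequality and the substitutions $y=x^\top\beta_{0j}(u)$.

\begin{lemma}\label{L3}
If $\beta=\beta_0+h\in\Theta_{J_0}(M)$ and $\|h\|_\infty\le1$, then $\|\Psi(\beta)-\A h\|\le C\|h\|_2^{6/5}$.
\end{lemma}

\begin{proof}
Let $\epsilon=\|h\|_\infty$. Since $h'$ is Lipschitz, Taylor's formula with step $\sqrt\epsilon/2$ gives $\|h'\|_\infty\le C\sqrt\epsilon$. So $\|h(u)\|\ge\epsilon/2$ on an interval of length at least $\sqrt\epsilon/C$, and
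\begin{equation}\label{interp}
\epsilon\le C\|h\|_2^{4/5}.
\end{equation}
It is therefore enough to prove the bound $C\epsilon^{3/2}$.

Put $e(y,x)=\sum_kw_k(x)[F_{0k}(y|x)-F_{\beta_k}(y|x)]$. Because $R_{\beta,x}$ annihilates each $F_{\beta_k}(\cdot|x)$,
\[
\rho_\beta(y,x):=E[r_\beta(y)|X=x]=\big(R_{\beta,x}\,e(\cdot,x)\big)(y).
\]
Let $C_1=\sup_{\X}\|x\|$. Let $\mathcal E(x)$ be the set of points within $2C_1\epsilon$ of an endpoint $x^\top\beta_{0k}(0)$ or $x^\top\beta_{0k}(1)$, for some $k$. We claim that, whenever $|\tilde y-y|\le C_1\epsilon$,
\begin{equation}\label{pt}
|e(\tilde y,x)-g_h(y,x)|\le C\epsilon^{3/2}+C\epsilon1\{y\in\mathcal E(x)\}.
\end{equation}
Both $e$ and $g_h$ are uniformly $O(\epsilon)$, so we may assume $y\notin\mathcal E(x)$. If $y$ is outside the support of $F_{0k}(\cdot|x)$, the $k$th terms of $e(\tilde y,x)$ and $g_h(y,x)$ both vanish. Otherwise $\tilde y=x^\top\beta_{0k}(v)=x^\top\beta_k(\tilde v)$ for some $v,\tilde v\in(0,1)$ with $|v-\tilde v|\le C\epsilon$. Then
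\[
x^\top\beta_{0k}'(v)(v-\tilde v)+O(\epsilon^2)=x^\top h_k(\tilde v)=x^\top h_k(v)+O(\epsilon^{3/2}).
\]
Thus $v-\tilde v=g_{h,k}(\tilde y,x)+O(\epsilon^{3/2})$. Inside the support, $g_{h,k}(\cdot,x)$ is Lipschitz with constant $C\sqrt\epsilon$, so $\tilde y$ can be replaced by $y$. This proves (\ref{pt}).

The set $\mathcal E(x)$ has measure $O(\epsilon)$. Integrating (\ref{pt}) with $\tilde y=y$ gives $\kappa_{\beta,x}e(\cdot,x)-\kappa_{\beta_0,x}g_h(\cdot,x)=O(\epsilon^{3/2})$. Together with (\ref{lip}) and the definition of $R$, this shows that $|\rho_\beta(\tilde y,x)-\dot\rho_h(y,x)|$ obeys the bound in (\ref{pt}) as well.

For the second block of $\Psi(\beta)-\A h$, take $\tilde y=y$. For the first, take $y=x^\top\beta_{0j}(u)$ and $\tilde y=x^\top\beta_j(u)$. For each $x$, the indicator in (\ref{pt}) is nonzero on a set of $y$, or of $u$, of measure $O(\epsilon)$. Jensen's inequality and Fubini's theorem give $\|\Psi(\beta)-\A h\|^2\le C\epsilon^3$.
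\end{proof}

\begin{lemma}\label{L4}
$\|h\|_2\le C\|\A h\|$ for all $h\in\mathbb L$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\A$ is injective.} Let $\A h=0$. The second block gives $\dot\rho_h=0$ almost everywhere. Since $\Delta_{\beta_0}>0$ almost everywhere, for almost every $x$ there are numbers $\alpha_j(x)$ with
\[
\sum_jw_j(x)g_{h,j}(\cdot,x)=\sum_j\alpha_j(x)F_{0j}(\cdot|x)
\]
almost everywhere on $[-M,M]$. Both sides are constant on $(-\infty,-M_0)$ and on $(M_0,\infty)$, so the identity extends to $\R$.

Let $\mu_j$ and $\Gamma_j$ refer to $\beta_{0j}$. Define a distribution supported in $\Gamma_j$ by
\[
\Lambda_j(\phi)=\int_0^1h_j(u)^\top\nabla\phi(\beta_{0j}(u))\,du .
\]
A change of variables gives $\Lambda_j^x(\varphi)=\int\varphi'(y)g_{h,j}(y,x)dy$. Integrating the identity against $\varphi'$, for $\varphi\in C_c^\infty(\R)$, yields
\[
\sum_j\big[w_j(x)\Lambda_j^x+\alpha_j(x)\mu_j^x\big]=0\quad\text{for almost every }x .
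\]
Fix $k$, and apply Lemma \ref{L1} at a point where $w_k\ne0$. We obtain
\[
\sum_j\big[P_j(\partial)\Lambda_j+\tilde P_j(\partial)\mu_j\big]=0,
\]
with $P_k$ not identically zero. The brackets have disjoint supports, so each of them vanishes. By homogeneity,
\[
P_k(\zeta)\hat\Lambda_k(r\zeta)+\tilde P_k(\zeta)\hat\mu_k(r\zeta)=0\qquad\text{for all }\zeta\text{ and all }r\ne0 .
\]
As $r\to0$, we have $\hat\Lambda_k(r\zeta)\to0$ and $\hat\mu_k(r\zeta)\to1$. So $\tilde P_k=0$, and then $\Lambda_k=0$. For every $x$, the function $g_{h,k}(\cdot,x)$ thus has zero derivative and compact support, and so vanishes almost everywhere. Taking $p$ linearly independent values of $x$ gives $h_k=0$.

\emph{Step 2: the first block is invertible plus compact.} Its $j$th entry is $\mathbf H_j(u)h_j(u)+(\mathbf Kh)_j(u)$, where
\begin{align*}
\mathbf H_j(u)&=E\left[\frac{\Delta_{\beta_0}(X)w_j(X)}{X^\top\beta_{0j}'(u)}XX^\top\right],\\
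(\mathbf Kh)_j(u)&=\sum_{k\ne j}E\big[X\Delta_{\beta_0}(X)w_k(X)g_{h,k}(X^\top\beta_{0j}(u),X)\big]\\
&\quad-\sum_kE\big[X\big(\kappa_{\beta_0,X}g_h(\cdot,X)\big)_kF_{0k}(X^\top\beta_{0j}(u)|X)\big].
\end{align*}
The weight $w_j$ has one sign, $\Delta_{\beta_0}|w_j|>0$ on a set of positive measure, and $X^\top\beta_{0j}'\le M$. So $\mathbf H_j(u)$ is definite, with an inverse that is bounded uniformly in $u$.

The second sum in $\mathbf Kh$ is bounded by $C\|h\|_1$, since $\int|g_h(y,x)|dy\le C\|h\|_1$. The $k$th term of the first sum is bounded by
\[
C\,E\big[\|h_k(V)\|1\{0<V<1\}\big],\qquad V=F_{0k}(X^\top\beta_{0j}(u)|X).
\]
If $V\in[v,v+\delta]\subset(0,1)$, then $|X^\top b|\le M\delta$, where $b=\beta_{0j}(u)-\beta_{0k}(v)$ has norm at least $1/M$. This event has probability at most $C\delta$. Indeed, either the last $p-1$ coordinates of $b$ have norm at least $\|b\|/C$, and the event confines $X$ to a slab of width $O(\delta)$, or $|x^\top b|\ge\|b\|/2$ throughout $\X$. So the law of $V$ has a density on $(0,1)$ that is bounded uniformly in $u$.

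It follows that $\|(\mathbf Kh)(u)\|\le C\|h\|_1\le C\|h\|_2$ for every $u$. For an orthonormal basis $(e_i)$ of $\mathbb L$, we get $\sum_i\|\mathbf Ke_i\|_2^2=\int_0^1\sum_i\|(\mathbf Ke_i)(u)\|^2du\le C$. Thus $\mathbf K$ is Hilbert--Schmidt, and hence compact.

\emph{Step 3.} Suppose that $\|h^{(n)}\|_2=1$ and $\A h^{(n)}\to0$. Along a subsequence, $\mathbf Kh^{(n)}$ converges. By Step 2, $h^{(n)}$ then converges to a unit vector in the kernel of $\A$. This contradicts Step 1.
\end{proof}

\begin{lemma}\label{L5}
(i) For every $J$, $\sup_{\Theta_J(M)}\|\Psi_n-\Psi\|=O_p(n^{-1/2})$. (ii) For every sequence $\delta_n\to0$,
\[
\sup\big\{\|\Psi_n(\beta)-\Psi(\beta)-\Psi_n(\beta_0)\|:\beta\in\Theta_{J_0}(M),\ \|\beta-\beta_0\|_\infty\le\delta_n\big\}=o_p(n^{-1/2}).
\]
Both statements also hold with the bootstrap mean $\Psi_n^\dagger$ in place of $\Psi_n$.
\end{lemma}

\begin{proof}
We use three facts from \citet[Sections 2.5, 2.6, 2.10 and 3.6]{VW}. Indicators of half-spaces and of orthants form Donsker classes, as do classes with a finite bracketing integral. Sums and products of uniformly bounded Donsker classes are Donsker. For such a class, the bootstrap empirical process converges conditionally, in probability, to the same limit as the empirical process, and is asymptotically equicontinuous.

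The scalar coordinates of $\psi_\beta$, indexed by $\beta$, $u$, $y$ and $s$, are finite sums of products of three kinds of factors. The first are the bounded variables $\xi$ and $X$. The second are indicators of half-spaces or orthants. The third are bounded functions that, by (\ref{lip}), are uniformly Lipschitz in $(\beta,u,y)$. The set $\Theta_J(M)$ has supremum norm entropy $O(1/\delta)$ at radius $\delta$, so the third kind has a finite bracketing integral. The coordinates therefore form a bounded Donsker class, which proves (i).

For (ii), let $\|\beta-\beta_0\|_\infty\le\delta_n$. The coordinates of $\psi_\beta-\psi_{\beta_0}$ are bounded by $C\delta_n$ in the second block, and by
\[
C\delta_n+C1\{|Y-X^\top\beta_{0j}(u)|\le C\delta_n\}
\]
in the first. Let $q_{nj}(u)$ be the probability of the event in braces. Since $X^\top\beta_{0j}'\ge1/M$, Fubini's theorem gives $\int_0^1q_{nj}(u)du\le C\delta_n$. Hence $q_{nj}\le\sqrt{\delta_n}$ outside a set of $u$ of measure $O(\sqrt{\delta_n})$. Outside that set, and in the second block, asymptotic equicontinuity makes the empirical process of the difference uniformly $o_p(1)$. On that set it is uniformly $O_p(1)$, and so contributes $o_p(1)$ to the norm. Since $\Psi(\beta_0)=0$, this proves (ii). The same argument applies to $\sqrt n(\Psi_n^\dagger-\Psi_n)$.
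\end{proof}

\end{document}
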